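\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{The Optimal Learning Time for Uncoordinated\\ Spectrum Access with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncoordinated spectrum access is studied in the multi-user bandit model where the mean reward on a channel is an unknown nonincreasing function of its load. The number of channels is fixed, the number $K$ of users is at least twice what one channel can carry, and each user sees only its own noisy rewards. The time needed to settle on an allocation within $\eps$ per user of the optimum is shown to be $\sqrt K+\min\{1/(K\eps^3),1/\eps^2\}$, up to logarithmic factors. For $K\le\eps^{-2}$ this matches a central controller that sees every reward. In particular, $\eps^{-2}$ users finish in about $1/\eps$ slots, long before any one of them could estimate a single mean to accuracy $\eps$ from its own samples. The algorithm pools the samples by using the unknown interference to take majority votes. The term $\sqrt K$ is proved necessary by a fixed point argument. With shared randomness, the centralized time is attained for all $K$ and $\eps$.
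\end{abstract}

\section{Introduction}
A shared band may have to serve far more devices than it has channels. We study this situation in the stochastic multi-user multi-armed bandit model of Bande, Magesh and Veeravalli \cite{bmv}. There are $K$ users and $M$ channels. A user's mean reward falls as its channel becomes more crowded, and vanishes when the channel holds more than $N$ users. The users exchange no messages and do not observe the loads. We determine how long they need to find a good allocation.

When collisions destroy all rewards, players can settle on distinct arms \cite{mc} and can transmit their statistics by colliding on purpose \cite{sic}, even if collisions are not announced \cite{huang}. Such signalling has been extended to non-zero collision rewards \cite{pbj} and to arms with a hard capacity \cite{hu}. These protocols rely on one player being able to change another's reward noticeably. Load-dependent rewards that differ between users are treated in \cite{mv,blk}, and identification of the best joint actions in \cite{xu}. Pooling samples is known to speed up identification when explicit messages are allowed \cite{hillel}.

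The closest work is \cite{bmv}, whose algorithm has regret logarithmic in the horizon. Each user there estimates every mean from its own samples, which takes up to order $KMN/\eps^2$ slots for accuracy $\eps$. Additional users thus make learning slower. A central controller would benefit from them, since it receives $K$ samples per slot. Passing these samples on by one-to-one signalling is too slow: if rewards fall gradually with the load, one user moves another's mean by about $1/K$, and the listener needs about $K^2$ slots to receive a bit.

We show that the samples can nevertheless be pooled. Let
\[
\Phi(\eps)=\min\Big\{\frac1{K\eps^3},\frac1{\eps^2}\Big\}.
\]
For fixed $M$ and $2N\le K\le MN$, the minimax time to reach a loss of at most $\eps$ per user is, up to logarithmic factors, as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Central controller that sees all rewards & $1/\eps+\Phi(\eps)$\\
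Uncoordinated users with shared randomness & $1/\eps+\Phi(\eps)$\\
Uncoordinated users with private randomness & $\sqrt K+\Phi(\eps)$\\
\hline
\end{tabular}
\end{center}
No gap, smoothness, concavity or lower bound on the means is assumed. In the last line the time falls as $K$ grows from $1/\eps$ to $1/\eps^2$, and rises afterwards. The main tool is a vote that detects a majority of about $\sqrt K$ through an arbitrary unknown monotone reward curve. Voting is fast once the users agree on a load at which the curve is steep at every scale. Reaching this first agreement costs $\sqrt K$, and Brouwer's theorem shows that no policy with private randomness avoids that cost. Our policy also has regret $\tO(K^{3/2}+K\sqrt T)$, which is order-optimal for $T\ge K^2$.

Several ingredients have precedents. Repeated amplification of a small majority is standard in consensus dynamics \cite{doerr,fhk,dknv}, where agents observe samples of one another's opinions. Shared random thresholds are used in \cite{bb,ilps}, and topological obstructions to coordination appear in \cite{bb,ls}. Our outer loop is action elimination \cite{emm}, and our centralized lower bound adapts the posted-price construction of \cite{kl}. To our knowledge, the vote through an unknown curve, the fixed point lower bound and the resulting decentralized rates are new.

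\section{System Model and Notation}
In each slot, each of $K$ users selects one of $M\ge2$ channels. The resulting \emph{configuration} $\bk$ lists the loads $k(m)$, with $\sum_m k(m)=K$. Given the past and the current choices, the users' rewards are independent and lie in $[0,1]$. A user on channel $m$ has mean reward $\mu(m,k(m))$. The unknown function $\mu(m,n)$ is nonincreasing in $n$ and is zero for $n>N$. We assume
\begin{equation}\label{range}
2N\le K\le MN.
\end{equation}
As in \cite{bmv}, the users are synchronized, know $K,M,N$, and have IDs $1,\dots,K$. We do not impose the limit in \cite{bmv} on consecutive use of a channel. Write
\[
J(\bk)=\sum_m k(m)\mu(m,k(m)),\qquad J_1=\max_{\bk}J(\bk),\qquad \Lambda=\max_{m,n}n\mu(m,n),
\]
so that $J_1\le\min\{K,M\Lambda\}$. The regret is $R(T)=\sum_{t\le T}(J_1-J(\bk_t))$.

For $\eps\in(0,1]$, a configuration is \emph{$\eps$-optimal} if $J(\bk)\ge J_1-\eps K$. A policy \emph{learns in time $T$} if, on every instance, its configuration in slot $T+1$ is $\eps$-optimal with probability at least $9/10$. The users can then stay where they are. We denote the least such $T$ by
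\begin{itemize}
\item $T_{\rm priv}$, if each user acts on its own rewards and its own independent coins;
\item $T_{\rm sh}$, if the users also share random variables independent of the instance;
\item $T_{\rm cen}$, if one controller sees all rewards and chooses all actions.
\end{itemize}
Clearly $T_{\rm cen}\le T_{\rm sh}\le T_{\rm priv}$.

The upper limit in \eqref{range} is from \cite{bmv} and is needed only for our lower bounds. Some lower limit on $K$ is needed for pooling. If $K\le N$, the means may be independent of the load, and then no user's observations carry any information about another's rewards.

Given a failure probability $\delta\le1/2$, let $L=\lceil C_0\log(MK/(\eps\delta))\rceil$, where $C_0$ is a large absolute constant. The notation $\tO$ hides factors polynomial in $M$ and $L$. An event holds \emph{with high probability} (w.h.p.) if, given the past, it fails with probability at most $e^{-L}$ times a fixed polynomial in $M,K,1/\eps,L$. We use polynomially many such events, so they all hold with probability at least $1-\delta$.

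\section{Policy for Pooling Samples through Interference}\label{policy}
The policy (Algorithm \ref{main}) has three phases. The setup phase builds a fast voting procedure. The estimation phase uses it to form estimates that are common to all users. The allocation phase plays the best estimated configuration.

Each user replaces a reward $r$ by a private Bernoulli$(r)$ draw, so we may assume that rewards are Bernoulli. Groups of users are chosen by ID and ties are broken by fixed rules. Users who have seen the same vote outcomes therefore follow the same schedule.

\begin{algorithm}[h]
\caption{Main policy}\label{main}
\begin{algorithmic}
\State \textbf{Setup Phase}: choose a link $(m,q,\sigma)$ and a steep load $c^*$
\For{epoch $\ell=1$ to $\lceil\log_2(2/\eps)\rceil$}
\State \textbf{Estimation Phase}: estimate the active means by votes at $c^*$, and eliminate
\EndFor
\State \textbf{Allocation Phase}: play the best estimated configuration of the last epoch
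\end{algorithmic}
\end{algorithm}

\subsection{Votes}
A \emph{link} is a triple $(m,q,\sigma)$ consisting of a channel, a committee size $q\in\{1,3,9,\dots\}$ with $3q\le K+1$, and a signal level $\sigma\in\{1,\frac12,\frac14,\dots\}$. For a given link put
\[
f=\mu(m,\cdot),\qquad I=[i_-,i_+]=\big[\tfrac{3q-1}2,\ \min\{9q,\lfloor K/2\rfloor\}\big],\qquad s_0=\lceil\sqrt q/4\rceil .
\]
Intervals of loads consist of integers. The \emph{end values} of $[a,a']$ are $f(a)$ and $f(a'+1)$, and its \emph{drop} is $D([a,a'])=f(a)-f(a'+1)$. The link is \emph{valid} if $f(q)\le100\sigma$ and $D(I)\ge\sigma$.

Let $\cC_s=\{i_-,i_-+s,i_-+2s,\dots\}\cap I$. We call $\cC_{s_0}$ the \emph{fine grid} and $\cC_{(q+1)/2}$ the \emph{coarse grid}. Their sizes are $O(\sqrt q)$ and $O(1)$. Set
\[
\kappa=\frac1{7200L},\qquad B_0=\frac{16\sqrt L}{\kappa\sigma},\qquad H(B,\nu)=\lceil64L(\nu B^2+B)\rceil .
\]
The two committees are $A=\{1,\dots,q\}$ and $A'=\{q+1,\dots,2q\}$. A user \emph{casts} a real number $Z$ by drawing a vote in $\{-1,+1\}$ with mean $\clip(Z)$, the projection of $Z$ onto $[-1,1]$.

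Algorithm \ref{relay} gives each listener a noisy reading of the sum of a committee's votes. Algorithm \ref{vote} passes the votes back and forth until they are unanimous, and then announces the result. Algorithm \ref{est} uses votes to estimate a mean that is known to be at most $\nu$.

\begin{algorithm}[h]
\caption{Relay from a committee to at most $q$ other users, on a set $\cC\subseteq I$}\label{relay}
\begin{algorithmic}
\State Let $h$ be the least multiple of $|\cC|$ that is at least $H(B_0,100\sigma)$
\For{$i=1$ to $h$, with $c$ cycling through $\cC$}
\State $c-(q-1)/2$ users outside the committee, including all listeners, use channel $m$ for two slots
\State Committee members with vote $-1$ join them in the first slot, and those with vote $+1$ in the second
\State In each slot all remaining users use another channel
\State Each listener records $\xi_i$, its first reward minus its second
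\EndFor
\State Each listener forms $Z=(B_0/h)\sum_i\xi_i$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Vote on $\cC$, starting from votes held by $A$}\label{vote}
\begin{algorithmic}
\State Run $146L$ relays on $\cC$, alternately from $A$ to $A'$ and back; after each, the listeners cast $Z$
\State \textbf{Announcement}: $A$ relays on the coarse grid to all other users, in groups of at most $q$
\State Members of $A$ output their votes, and every other user outputs the sign of its $Z$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Estimate $\mu(m',n)\le\nu$ to accuracy $\eta$, voting on $\cC$}\label{est}
\begin{algorithmic}
\State Start with the real interval $[0,\nu]$, and let $B=16\sqrt{L/q}/\eta$
\While{the interval is longer than $\eta$}
\State In groups of at most $n$, the members of $A$ each collect $H(B,\nu)$ new rewards on channel $m'$ at load $n$
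\State Each casts $B(\bar X-y)$, where $\bar X$ is its average and $y$ is the midpoint of the interval
\State Vote on $\cC$; keep the upper half on outcome $+1$ and the lower half otherwise
\EndWhile
\State Return the midpoint
\end{algorithmic}
\end{algorithm}

\subsection{Setup Phase}
The users try the links with $q\sigma\ge\eps K/(54M)$ in nonincreasing order of $q\sigma$. There are $\tO(1)$ of them. For each link, the users take turns in groups of at most $q$. Every user estimates $f(q)$, $f(i_-)$ and $f(i_++1)$ from $\lceil C_1L/\sigma\rceil$ of its own rewards at each load, where $C_1$ is a large absolute constant. It then applies two tests:
\[
\text{weak: } \hat f(q)\le99\sigma,\ \hat D(I)\ge1.5\sigma;\qquad
\text{strong: } \hat f(q)\le98\sigma,\ \hat D(I)\ge2.5\sigma .
\]
A vote on the fine grid follows, in which a member of $A$ starts with $+1$ exactly when it passed the strong test. A user accepts the link if its output is $+1$ and it passed the weak test. The search ends at the first acceptance. If no link is accepted, the users play a fixed configuration from then on.

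On the accepted link, start from $I_0=I$. While $|I_j|>s_0$, split $I_j$ into two halves whose sizes differ by at most one. Estimate their end values by Algorithm \ref{est} on the fine grid, with $\nu=100\sigma$ and accuracy $\eta_0=\sigma/(1200\sqrt q)$. Let $I_{j+1}$ be the half with the larger estimated drop. The load $c^*$ is the left end of the last interval. All later votes are on $\{c^*\}$.

\subsection{Estimation Phase}
The users maintain a set of \emph{active} pairs $(m',n)$ with $1\le n\le K$. Each has a \emph{witness}, a configuration with $k(m')=n$, which is played whenever that pair is sampled. Initially all pairs are active and the witnesses are arbitrary. A configuration is \emph{admissible} if all its pairs with positive load are active.

In epoch $\ell$ let $\eps_\ell=2^{-\ell}$ and $\gamma=K\eps_\ell/M$. For each channel $m'$ and each $b\in\{1,2,4,\dots\}$ with $b\le K$, list the active loads in $[b,2b)$ in increasing order, and put
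\[
\nu=\min\{1,54q\sigma/b\},\qquad \eta=\gamma/(10b).
\]
If $\nu\le\eta$, set $\hat\mu=0$ on the list. Otherwise estimate the means at both ends of the list by Algorithm \ref{est}, and apply the following rule recursively to any list that has interior loads. If the left estimate exceeds the right one by at most $4\eta$, give all interior loads the left estimate. If not, estimate the mean at the median load and recurse on the two sublists that share it as an end.

These estimates define $\hat J$ on admissible configurations. A pair remains active if it occurs in an admissible configuration with $\hat J\ge\max\hat J-2K\eps_\ell$, and such a configuration becomes its witness. These maximizations take polynomial time by dynamic programming over the channels.

\section{Analysis}
We first show that a committee turns a small common bias into a majority.

\begin{lem}\label{cast}
Let $\xi_1,\dots,\xi_h\in[-1,1]$ be independent with variances at most $2\nu$, and let $h\ge H(B,\nu)$. Then $Z=z+(B/h)\sum_i(\xi_i-\E\xi_i)$ satisfies $|Z-z|\le1/4$ w.h.p. If $q$ users cast independent copies of $Z$ and $|z|\ge8\sqrt{L/q}$, the sum $S'$ of their votes satisfies, w.h.p.,
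\[
\sign(z)\,S'\ge q\min\{|z|/4,1\}.
\]
\end{lem}
\begin{IEEEproof}
Bernstein's inequality gives
\[
\Pr(|Z-z|>1/4)\le2\exp\Big(-\frac h{64\nu B^2+16B/3}\Big)\le2e^{-L}.
\]
Also $\operatorname{Var}Z\le1$. By symmetry let $z>0$. If $z\ge5/4$, all votes are $+1$ w.h.p. Otherwise put $z'=\min\{z,3/4\}\ge3z/5$. Clipping leaves $Z-z+z'$ unchanged when $|Z-z|\le1/4$, and always moves it by at most $|Z-z|$. By Cauchy--Schwarz,
\[
\E\clip(Z)\ge\E\clip(Z-z+z')\ge z'-\sqrt{2e^{-L}}\ge z/2 .
\]
Hoeffding's inequality now gives $\Pr(S'<qz/4)\le e^{-qz^2/32}\le e^{-2L}$.
\end{IEEEproof}

Consider a relay from a committee whose votes sum to $S$. This sum is odd. For $c\in I$ we have $q\le c-(q-1)/2\le K-q$, so the relay is feasible and both loads are at least $q$. The two loads are $c+(1-S)/2$ and $c+(1+S)/2$. For $S>0$, therefore,
\[
\E\xi_i=G(c,S):=D\big([c-\tfrac{S-1}2,\ c+\tfrac{S-1}2]\big),
\]
and replacing $S$ by $-S$ reverses the sign. On a valid link $\operatorname{Var}\xi_i\le200\sigma$. Given the past, the listeners' values $Z$ are independent and identically distributed.

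Call $\cC$ \emph{sensitive at $S$} if the average of $G(c,S)$ over $c\in\cC$ is at least $\kappa\sigma S/q$. Call it \emph{fully sensitive} if this holds for every odd $S\in[\sqrt q/2,q]$. Every such $S$ satisfies $S\ge2s_0-1$.

If $I=I_0\supset I_1\supset\cdots$ is obtained by repeated halving, then $|I_j|\le\lceil9q2^{-j}\rceil$. Thus, for every integer $w\ge1$,
\begin{equation}\label{half}
|I_j|>w\quad\Longrightarrow\quad2^{j+1}<18q/w .
\end{equation}

\begin{lem}\label{sens}
On a valid link the following hold.

(a) The grid $\cC_s$ is sensitive at every odd $S\in[2s-1,q]$. In particular, the fine grid is fully sensitive and the coarse grid is sensitive at $q$.

(b) Suppose $I_0\supset\dots\supset I_j$ is obtained by halving, and $D(I_i)\ge36\kappa\sigma2^{-i}$ for all $i\le j$. For $c\in I_j$, the set $\{c\}$ is sensitive at every odd $S\in[2|I_j|-1,q]$.
\end{lem}
\begin{IEEEproof}
(a) Let $t=\lfloor(S+1)/(2s)\rfloor\ge S/(4s)$. Each $n\in I$ is within $ts-1\le(S-1)/2$ of at least $\min\{t,|\cC_s|\}$ grid points. Since $|\cC_s|\le10q/s$, the nonnegative term $f(n)-f(n+1)$ occurs in $G(c,S)$ for at least a fraction $S/(40q)$ of the grid. The average of $G$ is therefore at least $D(I)S/(40q)$.

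(b) Take the least $i$ with $|I_i|\le(S+1)/2$. Then $i\le j$, and the window defining $G(c,S)$ contains $I_i$. We have $2^i\le36q/S$, trivially if $i=0$ and by \eqref{half} otherwise. Hence $G(c,S)\ge D(I_i)\ge\kappa\sigma S/q$.
\end{IEEEproof}

\begin{lem}\label{votelem}
A vote on $\cC$ takes $\tO(|\cC|+K/(q\sigma))$ slots. On a valid link the following hold w.h.p.

(a) Let $\sqrt q/2\le s\le q$, and let $\cC$ be sensitive at every odd value in $[s,q]$. If the initial sum has absolute value at least $s$, every user outputs its sign.

(b) If $\cC$ is fully sensitive, all users have the same output, whatever the initial votes.
\end{lem}
\begin{IEEEproof}
The time bound follows from $H(B_0,100\sigma)=\tO(1/\sigma)$.

(a) Suppose the current sum is $S\ge s$; the negative case is symmetric. The mean of a listener's $Z$ is at least $16\sqrt L\,S/q\ge8\sqrt{L/q}$. By Lemma \ref{cast}, the next sum is at least $\min\{2S,q\}$. The votes are thus unanimous after $L$ relays and remain so. In the announcement, $\E Z\ge16$ by Lemma \ref{sens}(a), so every listener gets the right sign.

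(b) Given the past, the sum $S'$ after any relay is a sum of $q$ independent signs with a common mean $\beta$. Hence $\E S'^2\ge\max\{q,q^2\beta^2\}$ and $\E(S'-q\beta)^4\le4q^2$. It follows that $\|S'\|_4\le q|\beta|+\sqrt{2q}\le3\|S'\|_2$. The Paley--Zygmund inequality gives
\[
\Pr(|S'|\ge\sqrt q/2)\ge(3/4)^2/3^4=1/144 .
\]
Except with probability $e^{-L}$, this margin is reached within $144L$ relays. The argument for (a) applies from then on.
\end{IEEEproof}

\begin{lem}\label{estlem}
Let the link be valid, let $\cC$ be fully sensitive, and let $\mu(m',n)\le\nu\le100$. W.h.p., Algorithm \ref{est} returns the same value to all users, and this value is within $\eta$ of $\mu(m',n)$. Each step uses one vote and
\[
\lceil q/n\rceil\cdot\tO\Big(\frac1\nu+\frac\nu{q\eta^2}\Big)
\]
sampling slots.
\end{lem}
\begin{IEEEproof}
The users agree by Lemma \ref{votelem}(b). If $|\mu(m',n)-y|\ge\eta/2$, the number cast has mean of absolute value at least $8\sqrt{L/q}$. By Lemma \ref{cast}, the initial sum has the correct sign and absolute value at least $\sqrt q/2$, so the vote is correct. Thus $\mu(m',n)$ always stays within $\eta/2$ of the current interval, which gives the accuracy. The sample count follows from $B\le\nu B^2+1/\nu$.
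\end{IEEEproof}

Every call of Algorithm \ref{est} made by the policy has $O(L)$ steps.

\begin{lem}\label{setup}
W.h.p., all users make the same decisions in the setup phase, and every link tried satisfies
\begin{equation}\label{strength}
54q\sigma\ge\max\{\Lambda,\eps K/M\}.
\end{equation}
Either they accept a valid link and $\{c^*\}$ is fully sensitive, or they accept none and every configuration is $\eps$-optimal. The phase takes $\tO(\sqrt K+1/\eps)$ slots and has regret $\tO(K^{3/2})$.
\end{lem}
\begin{IEEEproof}
\emph{Agreement.} The three tested means are at most $f(q)$. By Bernstein's inequality, all individual errors are at most $\max\{f(q),100\sigma\}/400$ w.h.p. If $f(q)>100\sigma$, everyone fails the weak test. Otherwise the errors are at most $\sigma/4$. Hence the link is valid if anyone passes the weak test, and everyone passes the weak test if anyone passes the strong test.

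An invalid link is therefore rejected by all users. On a valid link the vote has a common outcome. By Lemma \ref{votelem}(a), this outcome is $+1$ only if someone passed the strong test, and in that case everyone accepts.

\emph{Existence of a good link.} If $\Lambda<\eps K/M$, then \eqref{strength} holds by construction and every configuration is $\eps$-optimal. Otherwise let $(m,n^*)$ attain $\Lambda$, so that $n^*\le N\le K/2$. Take the largest power $q$ of $3$ with $(3q-1)/2\le n^*$. Then $3q\le K+1$, $2n^*<9q$ and $n^*\in I$.

We claim that $f(i_++1)\le f(n^*)/2$. If $i_+=\lfloor K/2\rfloor$, the left side is zero. If not, then $i_++1>2n^*$, and the claim follows from the definition of $\Lambda$. Consequently
\[
D(I)\ge\frac{\Lambda}{2n^*}\ge\frac\Lambda{9q},\qquad f(q)\le\frac\Lambda q\le9D(I).
\]
Choose the level $\sigma\in(D(I)/6,D(I)/3]$. This link has $q\sigma\ge\Lambda/54$, so it is on the list. If it is reached, everyone passes the strong test and accepts. The order of the search now gives \eqref{strength}.

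\emph{The steep load.} By Lemma \ref{estlem}, estimated drops have error at most $2\eta_0$. Hence $D(I_{j+1})\ge D(I_j)/2-4\eta_0$. By \eqref{half}, every depth reached has $2^j<72\sqrt q$, so
\[
D(I_j)\ge\sigma2^{-j}-8\eta_0\ge\sigma2^{-j-1}.
\]
Lemma \ref{sens}(b) shows that $\{c^*\}$ is fully sensitive.

\emph{Cost.} Each link tried takes $\tO(\sqrt q+K/(q\sigma))$ slots, and so does the search for $c^*$. By \eqref{strength}, $K/(q\sigma)\le54M/\eps$, and each slot has regret at most $J_1\le\min\{K,54Mq\sigma\}$. Both bounds follow.
\end{IEEEproof}

\begin{lem}\label{epoch}
After a successful setup, w.h.p.\ epoch $\ell$ gives all users the same $\hat J$, with $|\hat J-J|\le K\eps_\ell$ on admissible configurations. It spends $\tO(1/\eps_\ell)$ slots on votes and $\tO(1/\eps_\ell+\Phi(\eps_\ell))$ slots on sampling.
\end{lem}
\begin{IEEEproof}
Fix a channel and a block $[b,2b)$; there are $\tO(1)$ choices. By \eqref{strength}, all means in the block are at most $\nu$. Directly estimated means have error at most $\eta$, as do those set to zero. By monotonicity, those filled in from a left end have error at most $5\eta$. Thus $n|\hat\mu-\mu|\le10b\eta=\gamma$. Summing over the channels gives $|\hat J-J|\le K\eps_\ell$.

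For the costs we may assume $\nu>\eta$. A list is split only if the true means at its ends differ by more than $2\eta$. At each depth of the recursion these differences sum to at most $\nu$, and there are at most $L$ depths. The number of estimates is therefore at most
\begin{equation}\label{count}
\min\{K,\,2+L\nu/\eta\}=\tO(\min\{K,b\nu/\gamma\}),\qquad\text{where } b\nu\le54q\sigma .
\end{equation}
Each estimate uses $\tO(K/(q\sigma))$ voting slots, for a total of $\tO(K/\gamma)$. Since $\lceil q/n\rceil\le2K/b$, Lemma \ref{estlem} bounds the sampling slots of each estimate by
\[
\tO\Big(\frac K{b\nu}+\frac{Kb\nu}{q\gamma^2}\Big)=\tO\Big(\frac K{b\nu}+\frac K{\gamma^2}\Big).
\]
Multiplying by \eqref{count} gives $\tO(K/\gamma+\min\{K,K/\gamma\}K/\gamma^2)$. It remains to substitute $\gamma=K\eps_\ell/M$.
\end{IEEEproof}

We can now bound the learning time and the regret.

\begin{thm}\label{upper}
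With probability at least $1-\delta$, Algorithm \ref{main} settles on an $\eps$-optimal configuration within $\tO(\sqrt K+\Phi(\eps))$ slots. For a horizon $T\ge2$, the choice $\eps=T^{-1/2}$, $\delta=1/T$ gives
\[
\E R(T)=\tO(K^{3/2}+K\sqrt T).
\]
\end{thm}
\begin{IEEEproof}
Work on the events of Lemmas \ref{setup} and \ref{epoch}. If no link is accepted, every configuration is $\eps$-optimal. Otherwise, by induction, the optimal configurations remain admissible. The witnesses chosen in epoch $\ell$ have $J\ge J_1-4K\eps_\ell$. The maximizer of $\hat J$ has $J\ge J_1-2K\eps_\ell$, so in the last epoch it is $\eps$-optimal.

The total time is $\tO(\sqrt K+1/\eps+\Phi(\eps))$. The middle term can be dropped, since $1/\eps\le\sqrt K$ for $\eps\ge K^{-1/2}$ and $1/\eps\le\Phi(\eps)$ otherwise.

In epoch $\ell$, a voting slot has regret at most $K$. A sampling slot plays a witness and has regret at most $8K\eps_\ell$. As $\Phi(\eps_\ell)\le\eps_\ell^{-2}$, the epoch has regret $\tO(K/\eps_\ell)$. Adding the setup, the allocation phase and the failure event gives
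\[
\E R(T)\le\tO(K^{3/2}+K/\eps)+\eps KT+\delta KT .
\]
\end{IEEEproof}

\section{Shared Randomness Case}
The term $\sqrt K$ came only from votes on the fine grid. Shared randomness makes these votes unnecessary.

\begin{thm}\label{shared}
$T_{\rm sh}=\tO(1/\eps+\Phi(\eps))$.
\end{thm}
\begin{IEEEproof}
Take $\delta=1/20$. We change only the setup phase.

\emph{Choosing the link.} Let $P=\tO(1)$ be the number of links on the list. With $\tO(1/\sigma)$ samples, each user estimates the three tested means to within $\max\{f(q),100\sigma\}/(10^6P)$ w.h.p. It rounds them down to a grid of mesh $\sigma/8$ with a fresh shared uniform offset. It accepts if the rounded values pass the strong test.

If $f(q)>100\sigma$, everyone rejects. Otherwise the rounded values have error at most $\sigma/4$. They are the same for all users unless a grid point lies within $\sigma/(10^4P)$ of one of the three means, which has probability less than $1/(100P)$. Thus, except with additional probability $1/100$, the conclusions of Lemma \ref{setup} about the link hold by the same argument. After acceptance, the users also know a common real interval of length $\sigma$ between the end values of $I$, namely $\hat f(i_++1)+[\sigma/2,3\sigma/2]$.

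\emph{Choosing the load.} The users draw a shared uniform point $y$ from this interval. Consider the full tree of halvings of $I$, stopped at size at most $s_0$. It has at most $L$ levels, and level $j$ has at most $2^{j+1}$ end values. Put $\lambda_j=18\kappa\sigma2^{-j}$. The probability that $y$ is within $\lambda_j$ of an end value of level $j$, for some $j$, is at most $72\kappa L=1/100$. Assume this does not happen.

Let $I_j$ be the interval of level $j$ whose end values enclose $y$. Then $D(I_j)\ge2\lambda_j$, so Lemma \ref{sens}(b) applies to this chain. Suppose that all users know $I_j$ and that $|I_j|>s_0$. Let $a$ be the left end of its right half. The sign of $f(a)-y$ determines $I_{j+1}$. By \eqref{half} with $w=|I_j|-1\ge|I_j|/2$,
\[
|f(a)-y|\ge\lambda_{j+1}\ge\kappa\sigma|I_j|/(2q).
\]
Each member of $A$ averages $H(4B_0,100\sigma)$ rewards at load $a$ and casts $4B_0(\bar X-y)$. The mean of this number has absolute value at least $32\sqrt L|I_j|/q\ge8\sqrt{L/q}$. By Lemma \ref{cast}, the sum of the votes has the correct sign and absolute value at least $\min\{2|I_j|,q\}$.

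If $2|I_j|>q$, the committee is already unanimous and makes an announcement. Otherwise it votes on $\{c\}$, where $c$ is the left end of $I_j$, and Lemma \ref{votelem}(a) applies with $s=2|I_j|$. In both cases everyone learns $I_{j+1}$ in $\tO(K/(q\sigma))$ slots.

The left end $c^*$ of the last interval makes $\{c^*\}$ fully sensitive. The setup has taken $\tO(1/\eps)$ slots, and Lemma \ref{epoch} applies unchanged. The total failure probability is at most $\delta+2/100<1/10$.
\end{IEEEproof}

\section{Lower Bounds}
In this section channels $2,\dots,M$ always give reward zero. Channel $1$ gives Bernoulli rewards with mean $f(n)$ at load $n$, so the system reward is $nf(n)$.

The first bound uses a staircase $f$. While the load stays well inside the flat parts, the users behave as if they were independent, and the load follows its mean. A fixed point places the steps where the policy never meets them. It also makes the final load miss both peaks of $nf(n)$.

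\begin{thm}\label{brouwer}
Let $r=\lceil\sqrt{K\log K}\rceil$, and suppose that $N\ge100r$ and $1\le T\le N/(50r)$. For every policy with private randomness there is an instance with $J_1\ge N/8$ on which
\[
\Pr\big(J(\bk_{T+1})\le0.68J_1\big)\ge1-2/K .
\]
\end{thm}
\begin{IEEEproof}
\emph{The instances.} Choose sets $P_1\subset[N/8,N/4]$ and $P_2\subset[3N/4,N]$, each consisting of $T+1$ integers spaced $3r$ apart. Let $\psi(x)$ equal $1$ for $x\le0$, equal $0$ for $x\ge1$, and be linear in between. For probability vectors $u$ on $P_1$ and $v$ on $P_2$, and $\theta\in[0,1]$, put
\[
f(x)=(1-\theta)\sum_{a\in P_1}u_a\psi(x-a)+\theta\sum_{a\in P_2}v_a\psi(x-a).
\]
On the integers this is an instance of the model. The loads $\min P_1$ and $\min P_2$ show that
\begin{equation}\label{peaks}
J_1\ge\max\{N/8,\ 3\theta N/4\}.
\end{equation}

\emph{An auxiliary system.} For $y\in[0,1]^T$, run the policy in a system where each user on channel $1$ in slot $t$ receives an independent Bernoulli$(y_t)$ reward, whatever the load. The users' trajectories in this system are independent. Let $x_t(y)$ be the expected load on channel $1$ in slot $t\le T+1$. Summing over the finitely many histories of each user shows that $x_t$ is a polynomial in $y$.

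\emph{The fixed point.} For $a\in P_1\cup P_2$ let
\[
\phi_a(y)=\Big(\min_{t\le T}|x_t(y)-a|-r\Big)_+ .
\]
Each $x_t$ is within $r$ of at most one point of $P_1$ and at most one point of $P_2$. Both sets have $T+1$ points, so each contains a point with $\phi_a>0$. Hence the map $(y,u,v,\theta)\mapsto(y',u',v',\theta')$ given by
\[
y'_t=f(x_t(y)),\quad
u'_a=\frac{\phi_a(y)}{\sum_{b\in P_1}\phi_b(y)},\quad
v'_a=\frac{\phi_a(y)}{\sum_{b\in P_2}\phi_b(y)},\quad
\theta'=\Pi_{[0,1]}\Big(\theta+\frac12-\frac{x_{T+1}(y)}N\Big)
\]
is a continuous map of a compact convex set into itself. Here $\Pi_{[0,1]}$ is projection onto $[0,1]$. By Brouwer's theorem the map has a fixed point, and we take the corresponding instance.

\emph{Coupling.} At the fixed point, every $a$ of positive weight is more than $r$ away from each of $x_1,\dots,x_T$. Therefore, for $t\le T$,
\begin{equation}\label{flat}
f(n)=f(x_t)=y_t\qquad\text{for every integer } n \text{ with } |n-x_t|\le r .
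\end{equation}
In the auxiliary system, the load $n_t$ is a sum of $K$ independent indicators. By Hoeffding's inequality, $|n_t-x_t|\le r$ for all $t\le T+1$, except with probability at most $2(T+1)e^{-2r^2/K}\le2/K$.

Run the real and auxiliary systems with the same private coins, and generate their rewards from the same uniform variables. On this event, \eqref{flat} and induction show that their histories coincide through slot $T$. The real load $n$ in slot $T+1$ then satisfies $|n-x_{T+1}|\le N/100$.

\emph{The loss.} If $\theta<1$, the equation $\theta'=\theta$ forces $x_{T+1}\ge N/2$. Then $n>\max P_1$, and so $f(n)\le\theta$. The last inequality also holds when $\theta=1$. If $\theta>0$, the same equation forces $x_{T+1}\le N/2$, so $n\le0.51N$. In every case $nf(n)\le0.51\,\theta N$, which is at most $0.68J_1$ by \eqref{peaks}.
\end{IEEEproof}

The second bound is statistical and holds even for a controller.

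\begin{thm}\label{central}
If $K\ge120M$ and $\eps\le1/(960M)$, then $T_{\rm cen}\ge c_M(1/\eps+\Phi(\eps))$, where $c_M>0$ depends only on $M$. If $K\ge120M$ and $T\ge K^2$, every centralized policy has $\E R(T)\ge K\sqrt T/(40M)$ on some instance.
\end{thm}
\begin{IEEEproof}
For $\gamma>0$ let $s=\lceil4\gamma\rceil$ and $d=\lfloor N/(2s)\rfloor$. Both choices of $\gamma$ below give $d\ge30$. Put $n_i=N-(d-i)s$ for $0\le i\le d$, so that $n_0\ge N/2$. Call $(n_{i-1},n_i]$ block $i$.

Let $f_0$ equal $N/(4n_0)$ up to $n_0$, equal $N/(4n_i)$ on block $i$, and vanish above $N$. Obtain $f_i$ from $f_0$ by raising its value on block $i$ to $(N/4+\gamma)/n_i$. This function is nonincreasing because $\gamma n_{i-1}\le Ns/4$. Under $f_i$, every load outside block $i$ loses at least $\gamma$.

All means on the blocks lie in $[1/4,3/4]$. A slot with load in block $i$ therefore contributes at most $\frac{16}3n_i(\gamma/n_i)^2\le11\gamma^2/N$ to the relative entropy between the observations under $f_0$ and $f_i$. Other slots contribute nothing.

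Let $X_i$ count the slots $t\le T$ with load in block $i$. Let $Y_i$ be the event that the load in slot $T+1$ is in block $i$. By averaging, some $i$ has both $\E_0X_i\le3T/d$ and $\Pr_0(Y_i)\le3/d\le1/10$. Let $\tau$ be the total variation distance between the laws under $f_0$ and $f_i$ of the history, including the actions in slot $T+1$. Coupling until the first visit to block $i$, and Pinsker's inequality, give
\[
\tau\le\min\Big\{\E_0X_i,\ \sqrt{11\gamma^2\E_0X_i/(2N)}\Big\}.
\]

For the learning time take $\gamma=2\eps K$. Success under $f_i$ requires $Y_i$, so $\tau\ge0.8$. Hence $T=\Omega(d(1+N/\gamma^2))$. Since $N\ge K/M$, this is at least a constant depending on $M$ times
\[
\min\{1/\eps,K\}\Big(1+\frac1{K\eps^2}\Big)=\min\{1/\eps,K\}+\Phi(\eps)\ge\tfrac12\big(1/\eps+\Phi(\eps)\big).
\]

For the regret take $\gamma=N/(20\sqrt T)$. Then $s=1$, $d\ge N/3$ and $\tau\le0.36$. Thus $\E_iX_i\le\E_0X_i+\tau T\le T/2$, and the regret under $f_i$ is at least $\gamma T/2\ge K\sqrt T/(40M)$.
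\end{IEEEproof}

Combining the four theorems gives the main result.

\begin{thm}
Fix $M\ge2$. For all sufficiently large $K$, all $N$ satisfying \eqref{range} and all $\eps\le1/(960M)$,
\[
T_{\rm priv}=\tilde\Theta\big(\sqrt K+\Phi(\eps)\big),\qquad
T_{\rm sh},\,T_{\rm cen}=\tilde\Theta\big(1/\eps+\Phi(\eps)\big),
\]
where $\tilde\Theta$ hides constants depending on $M$ and powers of $\log(K/\eps)$.
\end{thm}
\begin{IEEEproof}
Theorems \ref{upper} and \ref{shared} give the upper bounds. Theorem \ref{central} bounds all three times from below. For large $K$, Theorem \ref{brouwer} applies and exhibits a loss of at least $0.32N/8\ge K/(25M)>\eps K$. Hence $T_{\rm priv}>N/(50r)$, which is of order at least $\sqrt{K/\log K}$.
\end{IEEEproof}

\section{Conclusion}
We determined, up to logarithmic factors, the time that many uncoordinated users need to learn a near-optimal allocation of a fixed number of channels. By voting through their interference, the users pool their samples as effectively as a central controller. Decentralization adds about $\sqrt K$ slots, and shared randomness removes this cost. We have not determined the optimal dependence on $M$, the learning time for $K<2N$, or the minimax regret for horizons shorter than $K^2$.

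\end{document}
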